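# Stationary Laws of Constant Stepsize SGD Type Algorithms: Sharp Asymptotics beyond the Gaussian Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Mou and Maguluri showed, under a uniqueness hypothesis, that the stationary law of stochastic approximation with constant stepsize $\alpha$ is asymptotically Gaussian at scale $\sqrt\alpha$. Later work found the optimal absolute error of this approximation. We determine the stationary law with *relative* error. For smooth, globally stable recursions with i.i.d. light-tailed noise, we construct a density $(2\pi\alpha)^{-d/2}e^{-V/\alpha}(a_0+\dots+\alpha^{m-1}a_{m-1})$ that gives the probabilities of convex sets up to a factor $1+O(\alpha^m)$. The sets may be as small as $e^{-1/\alpha}$, and they may lie at a fixed distance from the solution. If the noise has all exponential moments, the formula holds near almost every point at which $V$ is finite. The noise may be discrete and state dependent, and the objective need not be convex. As consequences we obtain a local limit theorem, a Cramér–Petrov tail formula, and the sharp range $o(\alpha^{-1/6})$ of the Gaussian approximation.

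## 1. Introduction

A stochastic approximation (SA) algorithm with constant stepsize $\alpha$ is a recursion in $\mathbb R^d$ of the form
$$
X^{(\alpha)}_{k+1}=X^{(\alpha)}_k+\alpha\,G(X^{(\alpha)}_k,\xi_k),\tag{1}
$$
where the $\xi_k$ are i.i.d. copies of a random element $\xi$. It looks for a root $x^*$ of $F(x)=\mathbb E\,G(x,\xi)$. Stochastic gradient descent (SGD) is the case $F=-\nabla f$. The iterates settle into a stationary law $\pi_\alpha$, which rarely has a closed form.

Chen, Mou and Maguluri (2022) considered additive noise, $G(x,\xi)=F(x)+w$, in three settings: smooth strongly convex SGD, linear SA with a Hurwitz matrix, and contractive SA. For $Y_k^{(\alpha)}=(X_k^{(\alpha)}-x^*)/\sqrt\alpha$, their main theorem gives
$$
Y_k^{(\alpha)}\overset{k\to\infty}{\Longrightarrow}Y^{(\alpha)}\overset{\alpha\to0}{\Longrightarrow}\mathcal N(0,\Sigma_Y),\tag{2}
$$
provided that a certain integral equation has only one solution. The matrix $\Sigma_Y$ solves a Lyapunov equation.

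Both (2) and the rates since proved for it concern absolute errors. They cannot evaluate a probability that is smaller than the error. This excludes small sets, and it excludes sets many standard deviations from $x^*$, which determine how often the algorithm returns a poor answer. Our aim is a single formula that is accurate for both kinds of set and that reduces to (2) in the central range.

### 1.1. Main Contributions

*A Formula for the Stationary Law with Relative Error.* Theorem 2.1 shows that
$$
\pi_\alpha(B)=\big(1+O(\alpha^m)\big)\,(2\pi\alpha)^{-d/2}\int_Be^{-V(x)/\alpha}\sum_{j<m}\alpha^ja_j(x)\,dx .
$$
The estimate is uniform over convex sets $B$ that contain a ball of radius $e^{-1/\alpha}$ and lie in a given compact subset of an open set $\Omega$. The set $\Omega$ does not depend on $\alpha$. With one exponential moment, it is a neighborhood of $x^*$. With all exponential moments, it has full Lebesgue measure in $\{V<\infty\}$. We impose no density or non-lattice condition on the noise, so sampling from a finite data set is allowed.

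*The Range of the Gaussian Approximation.* The law of $Y^{(\alpha)}$ agrees with $\mathcal N(0,\Sigma_Y)$ up to a factor $1+O(\sqrt\alpha\,z^3)$ on such convex sets inside $\{|y|\le z\}$, for $1\le z\le\alpha^{-1/6}$. The exponent $1/6$ is sharp in general. For $z$ up to a small multiple of $\alpha^{-1/2}$, we find the correction to the Gaussian tail.

Our hypotheses cover the three settings above and also allow multiplicative noise and nonconvex objectives. They ask for more smoothness than (2) does, and for an exponential moment. Section 2.2 shows that the exponential moment is necessary.

### 1.2. An Illustrative Example

Let $d=1$ and $G(x,\xi)=-x+w$, where $w=\pm1$ with equal probabilities. Then $\pi_\alpha$ is the law of $\alpha\sum_{k\ge0}(1-\alpha)^kw_k$, a Bernoulli convolution on $[-1,1]$. The limit (2) suggests the density $(\pi\alpha)^{-1/2}e^{-x^2/\alpha}$.

Let $p:(-1,1)\to\mathbb R$ be the inverse of $p\mapsto p^{-1}\log\cosh p$, and put
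$$
V(x)=\int_0^xp(u)\,du=x^2+\tfrac13x^4+\cdots .
$$
Theorem 2.1 gives
$$
\pi_\alpha(B)=\big(1+O(\alpha)\big)\int_B\sqrt{\frac{V''(x)}{2\pi\alpha}}\;\exp\Big(-\frac{V(x)}\alpha+\frac{V(x)}2\Big)\,dx\tag{3}
$$
for all intervals $B$ of length at least $e^{-1/\alpha}$ in a fixed compact subset of $(-1,1)$. Since $V(x)>x^2$ for $x\ne0$, the Gaussian prediction is wrong by an exponentially large factor near every such point. Formula (3) remains accurate there, although each step of the chain has only two possible outcomes.

### 1.3. Related Literature

Gaussian limits for constant stepsizes go back to Kushner and Huang (1981) and Pflug (1986). Dieuleveut, Durmus and Bach (2020) expanded the stationary moments. Wang et al. (2026) proved (2) without the uniqueness hypothesis, with Wasserstein rate $\sqrt\alpha\log(1/\alpha)$. They also bounded the error in a tail probability at level $z$ by $O(\alpha^{1/4}\log^{1/2}(1/\alpha)/z)$. Seo (2026) and Zhang and Xie (2026) obtained the optimal Wasserstein rate $\sqrt\alpha$, the latter for multiplicative Markovian noise. Wei, Li, Lou and Wu (2025) gave bounds over convex sets. Li and Wu (2026) treated several equilibria, and Zhang, Mao and Mukherjee (2026) treated flat minima. These results concern weak limits or absolute errors. An absolute error that is polynomial in $\alpha$ identifies a Gaussian tail only for $z=O(\sqrt{\log(1/\alpha)})$.

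Large deviation theory reaches fixed distances from $x^*$, but only up to factors $e^{o(1/\alpha)}$. See Freidlin and Wentzell (2012) and, for SGD, Azizian, Iutzeler, Malick and Mertikopoulos (2024). Our function $V$ is the quasi-potential of that theory.

The closest results in form concern diffusions with small noise. For these, Sheu (1986), Day (1987) and Mikami (1988, 1990) proved sharp asymptotics and WKB expansions of the invariant density. Day and Darden (1985) showed that the quasi-potential is smooth on a dense open set. The form of our expansion and its transport equations come from this work. Its theorems do not apply to (1), whose transitions may be purely atomic and whose quasi-potential depends on the whole law of the noise. For sums of independent variables, the corresponding classical results are the local limit and Cramér theorems in Petrov (1975).

We borrow three further ideas. A value function is smooth near a point where a smooth function touches it from below (Cannarsa and Frankowska, 2013); we prove the version we need. Weighting a distance by a Lyapunov function follows Hairer, Mattingly and Scheutzow (2011). Mollifying subsolutions is standard for convex Hamilton–Jacobi equations. The new step is a pair of barriers that keeps an approximately invariant density accurate in relative terms, while a coupling brings the chain exponentially close to stationarity.

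Section 2 states and proves the main theorem. Section 3 applies it to the Gaussian approximation, and Section 4 concludes.

## 2. Characterizing the Stationary Distribution with Relative Error

Fix an integer $m\ge1$ and put $r=2m+4$. Write $w=G(x^*,\xi)$, and let $|\cdot|$ be the Euclidean norm. Derivatives of $G$ are taken in $x$.

**Assumption 2.1.** The vector $w$ has mean zero and a positive definite covariance matrix $\Sigma$, and $\mathbb Ee^{\delta|w|}<\infty$ for some $\delta>0$.

We call any such $\delta$ *admissible*.

**Assumption 2.2.** The map $G$ is jointly measurable, $G(\cdot,\xi)$ is $C^r$, and $\|DG\|\le L$ for a constant $L$. The derivatives of orders $2,\dots,r$ are bounded on compact sets, uniformly in $\xi$.

**Assumption 2.3.** There are $\sigma>0$ and a function $\mathcal E\in C^2(\mathbb R^d)$ with bounded Hessian such that
$$
\mathcal E(x^*)=0,\qquad \mathcal E(x)\ge\sigma|x-x^*|^2,\qquad \nabla\mathcal E\cdot F\le-\sigma\mathcal E .
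$$

In each of the three settings of Chen, Mou and Maguluri, a quadratic $\mathcal E$ satisfies Assumption 2.3:

- For strongly convex SGD, take $|x-x^*|^2$.
- For linear SA with Hurwitz matrix $A$, take the form whose matrix $Q$ solves $A^\top Q+QA=-I$.
- For contractive SA, take the squared distance to $x^*$ in the weighted norm.

The assumption also holds, with $\mathcal E=f-f(x^*)$, for smooth Polyak–Łojasiewicz objectives with a unique minimizer.

Let $A=DF(x^*)$ and $Q=\nabla^2\mathcal E(x^*)\succ0$. Expanding Assumption 2.3 at $x^*$ gives
$$
u^\top QAu\le-\tfrac\sigma2\,u^\top Qu\qquad(u\in\mathbb R^d).\tag{4}
$$
Thus $A$ is Hurwitz, and $A\Sigma_Y+\Sigma_YA^\top+\Sigma=0$ has a unique solution $\Sigma_Y\succ0$.

### 2.1. Stochastic Approximation with a Globally Stable Solution

Define the Hamiltonian
$$
H(x,p)=\log\mathbb E\,e^{p\cdot G(x,\xi)}.
$$
It is convex in $p$, vanishes at $p=0$, and is $C^r$ for $|p|<\delta$ when $\delta$ is admissible.

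**Definition 2.1.** A *control* is a jointly measurable function $q_t(\xi)\ge0$ with $\mathbb Eq_t=1$ and finite *cost* $\int\operatorname{Ent}(q_t)\,dt$, where $\operatorname{Ent}(q)=\mathbb E[q\log q]$. Its *trajectories* are the solutions of $\dot\gamma=\mathbb E[q_t\,G(\gamma,\xi)]$. The *quasi-potential* $V(x)\in[0,\infty]$ is the infimum of the cost over controls on $(-\infty,0]$ that have a trajectory with $\gamma(-\infty)=x^*$ and $\gamma(0)=x$.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, the following statements hold.*

1. *For all small $\alpha$, recursion (1) has a unique stationary law $\pi_\alpha$. This law has a finite second moment, and $X_k^{(\alpha)}$ converges weakly to it from every initial point.*

2. *There are $b^*\in(0,\infty]$ and an open set $\Omega$, with $x^*\in\Omega\subset\{V<b^*\}$ and $\{V<b^*\}\setminus\Omega$ Lebesgue null, such that*
$$
V\in C^r(\Omega),\qquad H(x,\nabla V(x))=0\ \text{ on }\Omega,\qquad \nabla^2V(x^*)=\Sigma_Y^{-1}.
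$$
*Put $v(x)=\partial_pH(x,\nabla V(x))$. The flow $\varphi_t$ of $\dot x=-v(x)$ maps $\Omega$ into itself for $t\ge0$, and $\varphi_t(x)\to x^*$. If every $\delta$ is admissible, then $b^*=\infty$ and $\Omega$ is the largest open set on which $V$ is finite and $C^2$.*

3. *There are functions $a_0>0,a_1,\dots,a_{m-1}$ in $C^2(\Omega)$ with the following property. Put*
$$
\nu_\alpha(dx)=(2\pi\alpha)^{-d/2}e^{-V(x)/\alpha}\sum_{j<m}\alpha^ja_j(x)\,dx.
$$
*For every compact $K\subset\Omega$ there are $C,\alpha_K>0$ such that*
$$
\Big|\log\frac{\pi_\alpha(B)}{\nu_\alpha(B)}\Big|\le C\alpha^m\Big(1+\alpha\log\frac1\ell\Big)\tag{5}
$$
*for all $\alpha<\alpha_K$, all $\ell\in(0,1]$, and all convex Borel sets $B\subset K$ that contain a ball of radius $\ell$. Moreover,*
$$
\limsup_{\alpha\to0}\alpha\log\pi_\alpha(V\ge t)\le-t\qquad(0<t<b^*).\tag{6}
$$

The leading coefficient is
$$
a_0(x)=(\det\Sigma_Y)^{-1/2}\exp\Big(-\int_0^\infty\omega(\varphi_t(x))\,dt\Big),\tag{7}
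$$
where
$$
\omega=\mathbb E\Big[e^{\nabla V\cdot G}\Big(\operatorname{div}G+\nabla V\cdot(DG)G+\tfrac12G^\top\nabla^2V\,G\Big)\Big].
$$

*Remark.* In the example of Section 1.2, $H=\Lambda(p)-xp$ with $\Lambda=\log\cosh$. For $x\ne0$, the root $p=0$ of $H(x,\cdot)$ would make $\varphi_t$ move away from the origin. Hence $V'=p(x)$ almost everywhere on the interval $\{V<\infty\}$. By Lemma 2.5 below, this interval is open, and $V$ is locally Lipschitz on it with compact sublevel sets. It follows that $\Omega=(-1,1)$. Direct calculation gives $v=\Lambda'(p)-x$, $V''=p/v$ and $\omega=-1-\frac12pv+\frac{p\Lambda''(p)}{2v}$. The solution of $va_0'+\omega a_0=0$ with $a_0(0)=\sqrt2$ is $a_0=\sqrt{V''}\,e^{V/2}$, which gives (3).

### 2.2. Regarding the Assumptions and the Error Term

The exponential moment cannot be dropped. Suppose that $\pi_\alpha(|x-x^*|>R)\le e^{-c/\alpha}$ for some $R,c>0$ and all small $\alpha$, as (6) implies. Applying one step of (1) to the stationary chain gives, for $\alpha L\le1$,
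$$
\mathbb P(\alpha|w|>3R)\;\pi_\alpha(|x-x^*|\le R)\le\pi_\alpha(|x-x^*|>R).
$$
So $w$ has an exponential tail.

The order $\alpha$ in (5) is optimal for $m=1$. If $G=-x+w$ with $w$ standard normal, then $\pi_\alpha=\mathcal N(0,\alpha/(2-\alpha))$, $V=x^2$ and $a_0=\sqrt2e^{x^2/2}$. Hence $\pi_\alpha=\sqrt{1-\alpha/2}\;\nu_\alpha$.

A bound independent of $\ell$ would imply that all Bernoulli convolutions with parameter near one are absolutely continuous. We do not prove this. When Assumption 2.2 holds for every $m$, however, (5) is effective down to $\ell=\exp(-\alpha^{-N})$ for any fixed $N$.

### 2.3. Proof of Theorem 2.1

We first describe the argument. Two copies of (1) driven by the same noise approach each other at rate $e^{-c\alpha n}$, which gives Part (1). Part (2) comes from the control problem that defines $V$. For Part (3), we build a density $\rho$ that one step of the chain changes by a relative amount $O(\alpha^{m+2})$ on a compact set. A second function $\beta$ absorbs the errors made outside that set. After $n\asymp\alpha^{-2}$ steps, the chain started from $\rho$ still has density $(1+O(\alpha^m))\rho$ near $K$. By then it is exponentially close to a stationary copy.

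From now on $x^*=0$ and $\alpha$ is small. The constants $c,C>0$ do not depend on $\alpha$.

#### 2.3.1. Proof of Theorem 2.1 (1)

**Lemma 2.1.** *There is $c_1>0$ such that any two copies of (1) driven by the same noise satisfy*
$$
\mathbb P(|X_n-X_n'|>h)\le Ch^{-1}e^{-c_1\alpha n}\,\mathbb E\big[1+|X_0|^2+|X_0'|^2\big]\qquad(0<h\le1).
$$

*Proof.* We use the inner product given by $Q$. By (4), there is a ball $\mathbb B$ around $0$ on which $\langle u,DF(x)u\rangle_Q\le-\frac\sigma4|u|_Q^2$. Choose $M$ with $M\mathcal E\ge1$ outside $\mathbb B$. For $x\ne y$ put
$$
\Psi=1+M\mathcal E(x)+M\mathcal E(y),\qquad \zeta=\frac{\langle x-y,\,G(x,\xi)-G(y,\xi)\rangle_Q}{|x-y|_Q^2}.
$$
Then $|\zeta|\le L'$ for a constant $L'$. Let $\vartheta=\min(1,\sigma/(4L'))$ and $\mathsf d(x,y)=|x-y|_Q^\vartheta\,\Psi$.

One step multiplies $|x-y|_Q^\vartheta$ by $1+\alpha\vartheta\zeta+O(\alpha^2)$. Also,
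$$
\mathcal E(x+\alpha G)=\mathcal E(x)+\alpha\nabla\mathcal E(x)\cdot G+O\big(\alpha^2(|x|^2+|w|^2)\big).\tag{8}
$$
Starting from $(x,y)$, we therefore have
$$
\mathbb E\,\mathsf d(X_1,X_1')\le|x-y|_Q^\vartheta\big(\Psi+\alpha\vartheta\Psi\,\mathbb E\zeta-\alpha\sigma(\Psi-1)+C\alpha^2\Psi\big).
$$
If $x,y\in\mathbb B$, then $\mathbb E\zeta\le-\sigma/4$. Otherwise $\Psi-1\ge\Psi/2$ and $\vartheta\,\mathbb E\zeta\le\sigma/4$. In both cases the right side is at most $(1-c\alpha)\mathsf d(x,y)$.

Iterating and applying Jensen's inequality conditionally on the initial points gives
$$
\mathbb E\,\mathsf d(X_n,X_n')^{1/2}\le(1-c\alpha)^{n/2}\,\mathbb E\,\mathsf d(X_0,X_0')^{1/2}.
$$
Since $\mathsf d^{1/2}\le C(1+|x|^2+|y|^2)$, Markov's inequality proves the lemma. ∎

By (8), $\mathbb E\,\mathcal E(X_{k+1})\le(1-\sigma\alpha/2)\,\mathbb E\,\mathcal E(X_k)+C\alpha^2$. The chain is Feller, so the Krylov–Bogolyubov argument gives a stationary law $\pi_\alpha$ with $\int|x|^2d\pi_\alpha\le C\alpha$. Lemma 2.1 shows that the chain converges weakly to $\pi_\alpha$ from every point. This also proves uniqueness.

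#### 2.3.2. Proof of Theorem 2.1 (2)

We repeatedly use the Gibbs inequality
$$
p\cdot\mathbb E[q\,G(x,\xi)]\le H(x,p)+\operatorname{Ent}(q),\tag{9}
$$
in which equality holds exactly for $q=q^{x,p}:=e^{p\cdot G(x,\cdot)-H(x,p)}$. Its general form, $\mathbb E[qg]\le\log\mathbb Ee^g+\operatorname{Ent}(q)$, shows that $\mathbb E[q_t|w|]$ is locally integrable for every control. Hence a fixed control generates a flow of $C^2$ diffeomorphisms of $\mathbb R^d$. Concatenating controls gives, along any trajectory,
$$
V(\gamma(t_2))\le V(\gamma(t_1))+\int_{t_1}^{t_2}\operatorname{Ent}(q_t)\,dt\qquad(t_1\le t_2).\tag{10}
$$

**Lemma 2.2.** *Let $s(x)=\min(|x|,1)$. For a small $\lambda>0$, the function $J=\lambda\log(1+\mathcal E)$ satisfies $H(x,\nabla J(x))\le-c_0s(x)^2$ for some $c_0>0$.*

*Proof.* The variable $Z=\nabla\log(1+\mathcal E)(x)\cdot G(x,\xi)$ satisfies $|Z|\le Cs(x)(1+|w|)$ and $\mathbb EZ\le-cs(x)^2$. For small $\lambda$, it follows that $\mathbb Ee^{\lambda Z}\le1-c\lambda s^2+C\lambda^2s^2$. ∎

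We fix this $J$. By (9), every trajectory from $0$ to $x$ has
$$
\text{cost}\ \ge J(x)+c_0\int_{-\infty}^0s(\gamma(t))^2\,dt.\tag{11}
$$
In particular, $V\ge J$.

Write $V_b=\min(V,b)$. Along with Part (2) we prove the following property.

**(L)** For each $b\in(0,b^*)$, the function $V_b$ is constant outside a compact set and is $(\delta/8)$-Lipschitz for some admissible $\delta$.

**Lemma 2.3.** *There is $b_0>0$ such that (L) and Part (2), apart from its last sentence, hold with $b^*=b_0$ and $\Omega=\Omega_0:=\{V<b_0\}$. The matrix $-Dv(0)$ is Hurwitz.*

*Proof.* Consider Hamilton's equations
$$
\dot x=\partial_pH=\mathbb E[q^{x,p}G],\qquad \dot p=-\partial_xH=-\mathbb E[q^{x,p}DG]^\top p.\tag{12}
$$
Their linearization at $(0,0)$ is $\dot x=Ax+\Sigma p$, $\dot p=-A^\top p$. It is hyperbolic, and the Lyapunov equation shows that its unstable subspace is $\{x=\Sigma_Yp\}$.

By the stable manifold theorem, the local unstable manifold is a $C^{r-1}$ graph over a ball in $x$. The flow preserves $H$ and the symplectic form, and it contracts this manifold in backward time. So both vanish on the manifold. The graph is therefore $p=\nabla V_0(x)$, where
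$$
V_0\in C^r,\qquad V_0(0)=0,\qquad\nabla^2V_0(0)=\Sigma_Y^{-1},\qquad H(x,\nabla V_0)=0.
$$

The field $v=\partial_pH(x,\nabla V_0)$ has $Dv(0)=A+\Sigma\Sigma_Y^{-1}=-\Sigma_YA^\top\Sigma_Y^{-1}$, and
$$
v\cdot\nabla V_0=\tfrac12|\Sigma^{1/2}\Sigma_Y^{-1}x|^2+O(|x|^3).
$$
Shrink the ball so that on it $V_0$ is strongly convex, $|\nabla V_0|\le\delta/8$, and $v\cdot\nabla V_0\ge cV_0$. Choose $b_0$ so that $\{V_0<b_0\}$ has compact closure in the ball, and redefine $V_0=b_0$ outside that set. The flow $\varphi_t$ preserves $\{V_0<b_0\}$ and contracts it to $0$.

It remains to show that $\min(V,b_0)=V_0$. If $V_0(x)<b_0$, then $\gamma(t)=\varphi_{-t}(x)$, $t\le0$, is a trajectory of the control $q^{\gamma,\nabla V_0(\gamma)}$. By the equality case of (9), its cost is $V_0(x)$. So $V(x)\le V_0(x)$.

Conversely, let $\eta$ be a $C^1$ function with $\eta(0)=0$ and $0\le\eta'\le1$ that is constant near $b_0$. Convexity gives $H(x,\nabla(\eta\circ V_0))\le0$ on $\mathbb R^d$. By (9), $V\ge\eta\circ V_0$. Now let $\eta$ tend to the identity. ∎

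For the rest of this subsection, suppose that every $\delta$ is admissible. Let $N=\{V\le b_0/2\}$, a compact subset of $\Omega_0$. Fix any $b>0$, and choose $T$ with $c_0T\inf_{N^c}s^2>b+1$.

Let $\mathcal Y$ be the open set of $y\in\Omega_0$ for which the solution $(x_t,p_t)$ of (12) from $(y,\nabla V(y))$ exists on $[0,T]$. On $\mathcal Y$ define the $C^{r-1}$ maps
$$
\mathsf x(y)=x_T,\qquad\mathsf p(y)=p_T,\qquad S(y)=V(y)+\int_0^Tp_t\cdot\dot x_t\,dt.
$$
The map $(\mathsf x,\mathsf p)$ is an injective immersion. Since $H=0$ along these solutions, $p_t\cdot\dot x_t=\operatorname{Ent}(q^{x_t,p_t})$, and so $V(\mathsf x(y))\le S(y)$. Differentiating $S$, integrating by parts and using $H=0$ again gives
$$
dS=\mathsf p\cdot d\mathsf x.\tag{13}
$$

The set $\mathcal Y_b=\{y\in\mathcal Y\cap N:S(y)\le b\}$ is compact. Indeed, the corresponding solutions satisfy $J(x_t)\le b$ and $|p_t|\le e^{LT}|p_0|$. They stay in one compact set, so their limits also exist on $[0,T]$.

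**Lemma 2.4.** *If $V(x)\le b$, there is $y\in\mathcal Y_b$ with $\mathsf x(y)=x$ and $S(y)=V(x)$.*

We call such a point $y$ *optimal* for $x$.

*Proof.* By (11), a trajectory from $0$ to $x$ of cost at most $b+1$ visits $N$ during its last $T$ units of time. Replace the part before that visit by the optimal trajectory of Lemma 2.3, which stays in $N$. Together with (10), this shows that
$$
V(x)=\inf\Big\{V(\gamma(0))+\int_0^T\operatorname{Ent}(q_t)\,dt:\ \gamma(0)\in N,\ \gamma(T)=x\Big\}.
$$

*The infimum is attained.* Take a minimizing sequence $(\gamma^n,q^n)$ with costs at most $b+1$. The $q^n$ are uniformly integrable. By the Dunford–Pettis theorem, we may assume that $q^n\to q$ weakly in $L^1(dt\otimes\mathbb P)$, and also that $\gamma^n(0)\to y\in N$. The cost is convex and, by Fatou's lemma, strongly lower semicontinuous. Hence it is weakly lower semicontinuous.

For all $\delta,R>0$,
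$$
\int_0^T\mathbb E\big[q^n_t|w|\mathbf 1_{|w|>R}\big]dt\le\delta^{-1}\Big(b+1+T\log\mathbb Ee^{\delta|w|\mathbf 1_{|w|>R}}\Big).
$$
The right side is arbitrarily small if we choose first $\delta$ and then $R$ large. Let $\gamma$ be the trajectory of $q$ from $y$. It follows that $\int_0^t\mathbb E[(q_u^n-q_u)G(\gamma(u),\xi)]\,du\to0$ for each $t$, boundedly. Gronwall's inequality then gives $\gamma^n(T)\to\gamma(T)$. So $(\gamma,q)$ is a minimizer.

*A minimizer solves (12).* Let $p$ solve $\dot p=-\mathbb E[q_tDG(\gamma,\xi)]^\top p$ with $p(0)=\nabla V(y)$. Put $\hat q_t=q^{\gamma(t),p(t)}$. Let $\gamma^\epsilon$ be the trajectory of $(1-\epsilon)q+\epsilon\hat q$ with $\gamma^\epsilon(T)=x$. Its derivative $\zeta$ at $\epsilon=0$ satisfies
$$
\zeta(T)=0,\qquad \frac d{dt}(p\cdot\zeta)=p\cdot\mathbb E[(\hat q-q)G].
$$
By (10) and convexity,
$$
V(x)\le V(\gamma^\epsilon(0))+\int_0^T\big[(1-\epsilon)\operatorname{Ent}(q_t)+\epsilon\operatorname{Ent}(\hat q_t)\big]dt,
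$$
with equality at $\epsilon=0$. Differentiating there gives
$$
0\le-\int_0^T\big(H(\gamma,p)+\operatorname{Ent}(q_t)-p\cdot\mathbb E[q_tG]\big)\,dt.
$$
By (9), $q_t=\hat q_t$ for almost every $t$. Thus $(\gamma,p)$ solves (12). ∎

**Lemma 2.5.** *The set $\{V<\infty\}$ is open, $V$ is locally Lipschitz on it, and the sublevel sets of $V$ are compact. Property (L) and all of Part (2) hold with $b^*=\infty$.*

*Proof. Step 1: an upper bound.* For $y\in\mathcal Y$, fix the control $q^{x_t,p_t}$ and let $\Gamma$ be its flow from time $0$ to time $T$. By (10),
$$
V(x')\le V(\Gamma^{-1}x')+S(y)-V(y).
$$
The right side is $C^2$ near $\mathsf x(y)$, with bounds that are locally uniform in $y$. Its gradient at $\mathsf x(y)$ is $\mathsf p(y)$, because $p_t$ solves the adjoint of the linearized equation. Hence, uniformly for $y$ in compact subsets of $\mathcal Y$,
$$
V(\mathsf x(y)+e)\le S(y)+\mathsf p(y)\cdot e+C|e|^2\qquad(|e|\le1/C).\tag{14}
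$$

Apply (14) at optimal points. It shows that $\{V<b\}$ is open, that $V$ is locally Lipschitz there, and that $V-C|x|^2$ is locally concave there. Also, $\{V\le b\}=\mathsf x(\mathcal Y_b)$ is compact. Since $b$ is arbitrary, the first assertion of the lemma and (L) follow.

Define $\Omega$ as the set of $x$ with $V(x)<\infty$ for which some $C^2$ function $f$ satisfies $f\le V$ near $x$ and $f(x)=V(x)$. Alexandrov's theorem states that a concave function has a second-order Taylor expansion almost everywhere. So $\Omega$ has full measure in $\{V<\infty\}$. It clearly contains every open set on which $V$ is finite and $C^2$.

*Step 2: smoothness.* Let $x\in\Omega$, with $f$ as above, and take $b>V(x)$. If $y$ is optimal for $x$, then (14) forces $\mathsf p(y)=\nabla f(x)$. Thus $y$ is unique.

We claim that $D\mathsf x(y)$ is invertible. Suppose that $D\mathsf x(y)u=0$ with $u\ne0$. Then $z=D\mathsf p(y)u\ne0$. Put $y_t=y+tu$ and $\Delta_t=\mathsf x(y_t)-x=O(t^2)$. By (13),
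$$
S(y_t)=V(x)+\mathsf p(y)\cdot\Delta_t+O(t^3).
$$
Apply (14) at $y_t$ with $e=-\epsilon tz$, and bound its left side from below by $f(x+\Delta_t+e)$. Expanding $f$ gives
$$
0\le-\epsilon t^2|z|^2+C\epsilon^2t^2|z|^2+O(t^3).
$$
This is false for $\epsilon<1/C$ and small $t$, which proves the claim.

By compactness of $\mathcal Y_b$ and continuity of $V$, the optimal points for $x'$ tend to $y$ as $x'\to x$. Hence $V=S\circ\mathsf x^{-1}$ near $x$, and (13) gives $\nabla V=\mathsf p\circ\mathsf x^{-1}$. So $\Omega$ is open, $V\in C^r(\Omega)$, and $H(x,\nabla V)=0$ on $\Omega$.

*Step 3: invariance.* Let $(x_t,p_t)$ be the solution from the point $y$ of Step 2. Let $\Gamma_t$ be the flow of its fixed control from time $t$ to time $T$. By (10),
$$
V\ge V\circ\Gamma_t-\int_t^T\operatorname{Ent}(q^{x_u,p_u})\,du,
$$
and optimality gives equality at $x_t$. The right side is $C^2$ near $x_t$, with gradient $p_t$ at that point. Thus $x_t\in\Omega$ and $\nabla V(x_t)=p_t$, so $\dot x_t=v(x_t)$. The orbit of $x$ under $\varphi$ therefore stays in $\Omega$ until it reaches $y\in\Omega_0$. It then converges to $0$ by Lemma 2.3. ∎

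#### 2.3.3. Proof of Theorem 2.1 (3)

We return to the general case, in which we use only Part (2), property (L) and Lemmas 2.1–2.3.

For $\alpha L\le1/4$, the equation $y+\alpha G(y,\xi)=x$ has a unique solution $y=y(x,\xi)$, and
$$
|x-y|\le2\alpha(L|x|+|w|).\tag{15}
$$
If $X_0$ has density $f$, then $X_1$ has density
$$
Pf(x)=\mathbb E\Big[\frac{f(y)}{\det(I+\alpha DG(y,\xi))}\Big].
$$
The operator $P$ is linear and positive, and it preserves integrals.

Call $Z:\mathbb R^d\to\mathbb R$ *tame* if it is $(\delta/4)$-Lipschitz for an admissible $\delta$ and, for some $\theta\ge0$, the function $Z-\theta J$ is constant outside a compact set.

**Lemma 2.6.** *Let $Z$ be tame.*

*(a) We have $Pe^{-Z/\alpha}\le Ce^{-Z/\alpha}$ on $\mathbb R^d$. If $Z$ is $C^2$, then, uniformly on $\mathbb R^d$,*
$$
Pe^{-Z/\alpha}=e^{-Z/\alpha}\big(e^{H(x,\nabla Z)}+O(\alpha)\big).
$$

*(b) Suppose that $Z=V$ on an open set $O\subset\Omega$. Let $a$ be bounded and measurable on $\mathbb R^d$ and $C^k$ on $O$, where $1\le k\le m+2$. Then, locally uniformly on $O$,*
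$$
P(ae^{-Z/\alpha})=e^{-V/\alpha}\Big(\sum_{j<k}\alpha^j\mathcal L_ja+O(\alpha^k)\Big).
$$
*Here $\mathcal L_j$ is a linear differential operator on $\Omega$, independent of $Z$, of order at most $j$ and with $C^{r-j-1}$ coefficients. The first two are $\mathcal L_0a=a$ and $\mathcal L_1a=-v\cdot\nabla a-\omega a$.*

*Proof.* Write $\langle x\rangle=1+|x|$. The local Lipschitz constant of $Z$ at $x$ is at most $\min(\delta/4,C/\langle x\rangle)$. Using (15), split the segment from $x$ to $y$ into an initial piece of length at most $2\alpha L|x|$ and a remainder of length at most $2\alpha|w|$. This gives
$$
|Z(x)-Z(y)|/\alpha\le C+\delta|w|/2.\tag{16}
$$
The determinant in $P$ is $1+O(\alpha)$, so the first claim follows.

By (16), the event $\{|w|>\alpha^{-1/2}\}$ contributes $O(e^{-c/\sqrt\alpha})$ to $e^{Z/\alpha}P(ae^{-Z/\alpha})$. The same is true of its contribution to $e^{H(x,\nabla Z)}$ and to the expectations that define $\mathcal L_j$ below. We may therefore assume that $|w|\le\alpha^{-1/2}$.

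(a) Now $|x-y|\le\langle x\rangle/2$. Since $\|\nabla^2Z(x)\|\le C/\langle x\rangle^2$, we get
$$
(Z(x)-Z(y))/\alpha=\nabla Z(x)\cdot G(x,\xi)+O\big(\alpha(1+|w|)^2\big).
$$
The error term is bounded, and $|\nabla Z\cdot G|\le C+\delta|w|/4$. Exponentiating and taking expectations proves (a).

(b) Let $y_t$ solve $y_t+tG(y_t,\xi)=x$ for $0\le t\le\alpha$. These points lie within $O(\sqrt\alpha)$ of $x$, so they stay in a compact subset of $O$. Implicit differentiation gives $|\partial_t^jy_t|\le C(1+|w|)^j$. Hence the function
$$
g(t)=\frac{V(x)-V(y_t)}t=-\int_0^1(V\circ y)'(ut)\,du
$$
satisfies $|g^{(j)}|\le C(1+|w|)^{j+1}$ for $j\le k$. By (16), it also satisfies $g\le C+\delta|w|/2$. So the $k$th derivative of
$$
t\mapsto\frac{a(y_t)\,e^{g(t)}}{\det(I+tDG(y_t,\xi))}
$$
is bounded by $C(1+|w|)^{2k}e^{\delta|w|/2}$, which is integrable.

Apply Taylor's formula at $t=0$, and let $\mathcal L_ja$ be the expectation of the $j$th coefficient. That coefficient is $e^{\nabla V\cdot G}$ times a linear combination of derivatives of $a$ of order at most $j$. The weights are polynomials in the derivatives of $G$ up to order $j$ and of $V$ up to order $j+1$. Dominated convergence gives the stated regularity.

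Finally, $y_t=x-tG+t^2(DG)G+O(t^3)$, so
$$
g(t)=\nabla V\cdot G-t\big(\nabla V\cdot(DG)G+\tfrac12G^\top\nabla^2V\,G\big)+O(t^2).
$$
Since $\mathbb Ee^{\nabla V\cdot G}=1$ and $\mathbb E[e^{\nabla V\cdot G}G]=v$, the formulas for $\mathcal L_0$ and $\mathcal L_1$ follow. ∎

We next construct the coefficients. The proof uses one more of them than appears in $\nu_\alpha$.

**Lemma 2.7.** *There are $a_j\in C^{r-2-2j}(\Omega)$, $0\le j\le m$, with $a_0$ given by (7), such that*
$$
\sum_{i=0}^j\mathcal L_{j+1-i}\,a_i=0\qquad(0\le j\le m).\tag{17}
$$
*For every sufficiently small ball $\mathbb B$ centered at $0$, they satisfy*
$$
(2\pi\alpha)^{-d/2}\int_{\mathbb B}e^{-V/\alpha}\sum_{j\le m}\alpha^ja_j\,dx=1+O(\alpha^m).\tag{18}
$$

*Proof.* All orbits of $\varphi_t$ converge to $0$, and $-Dv(0)$ is Hurwitz. Therefore $\varphi_t\to0$ exponentially, locally uniformly on $\Omega$. By the variational equations and induction, so do its derivatives up to order $r-1$. Consequently, if $f\in C^k(\Omega)$ with $1\le k\le r-1$ and $f(0)=0$, then
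$$
\mathcal If=\int_0^\infty f\circ\varphi_t\,dt\quad\text{is }C^k\text{ and solves}\quad v\cdot\nabla\mathcal If=f.
$$

The Lyapunov equation gives $\omega(0)=\operatorname{tr}A+\frac12\operatorname{tr}(\Sigma_Y^{-1}\Sigma)=0$. So (7) defines a function $a_0\in C^{r-2}$ with $\mathcal L_1a_0=0$.

Suppose that $a_0,\dots,a_{j-1}$ have been constructed, where $1\le j\le m$. Put $R_j=\sum_{i<j}\mathcal L_{j+1-i}a_i$, which is $C^{r-2-2j}$. We claim that $R_j(0)=0$.

Let $f$ equal $e^{-V/\alpha}\sum_{i<j}\alpha^ia_i$ on $2\mathbb B$ and $0$ elsewhere. The integral of $|f|$ outside $\frac12\mathbb B$ is exponentially small in $1/\alpha$. So is the probability of a jump from $\frac12\mathbb B$ to $\mathbb B^c$. Since $P$ preserves integrals,
$$
\int_{\mathbb B}(Pf-f)=O(e^{-c/\alpha}).
$$
On the other hand, Lemma 2.6(b) with $Z=V_{b_0/2}$ gives, on $\mathbb B$,
$$
Pf-f=e^{-V/\alpha}\big(\alpha^{j+1}R_j+O(\alpha^{j+2})\big).
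$$
Integrate, divide by $\alpha^{j+1+d/2}$ and let $\alpha\to0$. This proves the claim. Now $a_j=a_0\,\mathcal I(R_j/a_0)$ solves (17).

Since $V\in C^{2m+2}$ and $a_j\in C^{2m-2j}$, Laplace's method expands the left side of (18) as
$$
1+k_1\alpha+\dots+k_{m-1}\alpha^{m-1}+O(\alpha^m),
$$
with constants $k_i$ that do not depend on $\mathbb B$. Multiply $\sum\alpha^ja_j$ by the reciprocal power series and discard the powers above $\alpha^m$. This preserves $a_0$, the regularity and the linear equations (17), and it yields (18). ∎

The expansion is available only on $\Omega$. The next lemma lets us control the rest of the space.

**Lemma 2.8.** *Let $K_1\subset\Omega$ be a compact neighborhood of $0$, and let $0<t<b^*$. There are $b\in(t,b^*)$ and a compact set $K_2$, with $K_1\subset K_2\subset\Omega$, such that the following holds. For every small $\tau>0$ there are tame functions $U$ and $W$, with $W\in C^2$, and constants $\kappa,\theta>0$ satisfying:*

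*(a) $U=V$ near $K_2$, and $U\ge W+\kappa$ outside $K_2$;*

*(b) $W\ge U+\kappa$ on $K_1$, and $H(x,\nabla W)\le-\kappa$ outside $K_1$;*

*(c) $\min(U,W)\ge\max(V_b-\tau,\ \theta J)$ on $\mathbb R^d$.*

*Proof. Step 1: a cutoff that is monotone along the flow.* Take $g\in C_c^\infty(\Omega)$ with $g\ge0$ and $g=1$ near $K_1$. Let
$$
K_2=\bigcup_{u\ge0}\varphi_u(\operatorname{supp}g).
$$
This set is forward invariant. It is compact because $\varphi_u(\operatorname{supp}g)\subset K_1$ for large $u$.

For $x\in\Omega\setminus\{0\}$ put $\Theta(x)=\int g(\varphi_{-u}(x))\,du$, the integral being over those $u\ge0$ for which the backward orbit exists in $\Omega$. Since $\varphi_u(K_2)$ shrinks to $0$, this orbit reaches $\Omega\setminus K_2$ in finite time. By forward invariance it never returns to $K_2$. Locally in $x$, the integral may thus be taken over a fixed bounded interval, so $\Theta$ is $C^1$.

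The function $\Theta$ vanishes outside $K_2$ and satisfies $v\cdot\nabla\Theta=-g$. On $K_1\setminus\{0\}$ it is bounded below by some $c'>0$. Let $\eta$ be smooth and nonincreasing, with $\eta(0)=1$ and $\eta=0$ on $[c',\infty)$. Then $\psi=\eta(\Theta)$ extends to a $C^1$ function from $\mathbb R^d$ to $[0,1]$ with
$$
\psi=0\text{ on }K_1,\qquad\psi=1\text{ outside }K_2,\qquad v\cdot\nabla\psi\ge0\text{ on }\Omega.
$$

*Step 2: the function $W$.* Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $K_2$. Choose $b\in(t,b^*)$ larger than the maximum of $V$ on $\operatorname{supp}\chi$, and take $\delta$ from (L). Put $Z=V_b-\tau\psi$. On $K_2$,
$$
H(x,\nabla Z)=-\tau\,v\cdot\nabla\psi+O(\tau^2)\le C\tau^2.
$$
At almost every point outside $K_2$, either $\nabla Z=0$, or $x\in\Omega$ and $\nabla Z=\nabla V$. In both cases $H(x,\nabla Z)=0$.

The function $Z$ is Lipschitz and constant outside a compact set. By Jensen's inequality and the uniform continuity of $H$ on compact sets, a sufficiently fine mollification $\tilde Z$ satisfies $|\tilde Z-Z|\le\tau^2$ and $H(x,\nabla\tilde Z)\le C\tau^2$ everywhere. Set
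$$
\theta=\tau^{3/2},\qquad W=(1-\theta)\tilde Z+\theta J+\tau/2.
$$
Convexity and Lemma 2.2 give
$$
H(x,\nabla W)\le C\tau^2-c_0\tau^{3/2}s(x)^2.
$$
For small $\tau$, this is at most $-c\tau^{3/2}$ outside $K_1$.

Uniformly on $\mathbb R^d$, we have $W=V_b-\tau\psi+\tau/2+\theta J+O(\tau^{3/2})$. For small $\tau$ it follows that
$$
W\ge V+\tfrac\tau4\ \text{ on }K_1,\qquad W\le V-\tfrac\tau4\ \text{ on }\operatorname{supp}\chi\setminus K_2,\qquad W\ge V_b-\tau+\theta J\ \text{ on }\mathbb R^d.
$$

*Step 3: the function $U$.* Put $U=\chi V+(1-\chi)(W+\tau/4)$. The inequalities of Step 2 give (a) and (b). They also give (c), because $V\ge J$ everywhere and, for small $\tau$, $V_b\ge\tau$ outside $K_1$.

Finally, $V-W=O(\tau)$ on $\operatorname{supp}\chi$. So $U$ and $W$ have Lipschitz constants at most $\delta/8+O(\tau)$, and both are tame. ∎

Fix a compact neighborhood $K_1\subset\Omega$ of $K\cup\{0\}$, a level $t\in(0,b^*)$ and a small $\tau$, and apply Lemma 2.8. Outside a compact neighborhood of $K_2$ in $\Omega$, redefine $a_0=1$ and $a_j=0$ for $j\ge1$. Put
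$$
\rho=(2\pi\alpha)^{-d/2}e^{-U/\alpha}\sum_{j\le m}\alpha^ja_j,\qquad\beta=e^{-W/\alpha}.
$$
For small $\alpha$, the sum lies between two positive constants. From $U\ge\theta J$ and (18), we get $\int\rho=1+O(\alpha^m)$ and $\int|x|^2\rho\le C$.

**Lemma 2.9.** *With $\varepsilon=C\alpha^{m+2}$, we have on $\mathbb R^d$, for all $n\ge0$,*
$$
(1-\varepsilon)^n(\rho-\beta)\le P^n\rho\le(1+\varepsilon)^n(\rho+\beta).
$$

*Proof.* We have four estimates.

- On $K_2$, Lemma 2.6(b), applied to each $a_i$ with $k=m+2-i$, and (17) give $|P\rho-\rho|\le C\alpha^{m+2}\rho$.
- Outside $K_2$, Lemmas 2.6(a) and 2.8(a) give $|P\rho-\rho|\le C\rho\le C\alpha^{-d/2}e^{-\kappa/\alpha}\beta$.
- On $K_1$, Lemmas 2.6(a) and 2.8(b) give $P\beta\le C\beta\le Ce^{-\kappa/\alpha}\rho$.
- Outside $K_1$, the same two lemmas give $P\beta\le(1-2c_2)\beta$ for a constant $c_2\in(0,\frac12)$.

For small $\alpha$, it follows that on all of $\mathbb R^d$,
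$$
|P\rho-\rho|\le\tfrac\varepsilon2\rho+c_2\beta,\qquad P\beta\le(1-2c_2)\beta+\tfrac\varepsilon2\rho.
$$
Once $\varepsilon\le c_2$, these imply
$$
P(\rho+\beta)\le(1+\varepsilon)(\rho+\beta),\qquad P(\rho-\beta)\ge(1-\varepsilon)(\rho-\beta).
$$
Iterate, using that $P$ preserves order and that $\rho-\beta\le\rho\le\rho+\beta$. ∎

*Proof of (5).* Let $X_0\sim\pi_\alpha$, and let $X_0'$ have density $\rho/\int\rho$. Drive both chains by the same noise. By Lemma 2.1,
$$
\mathbb P(|X_n-X_n'|>h)\le\Delta:=Ch^{-1}e^{-c_1\alpha n}.
$$

Suppose that $B$ contains the ball of radius $\ell$ about $x_0$. Put
$$
B_\pm=x_0+(1\pm\alpha^{m+1})(B-x_0),\qquad h=\alpha^{m+1}\ell/2.
$$
By convexity, every point within $h$ of a point of $B_-$ lies in $B$, and every point within $h$ of a point of $B$ lies in $B_+$. Since $X_n\sim\pi_\alpha$,
$$
\mathbb P(X_n'\in B_-)-\Delta\le\pi_\alpha(B)\le\mathbb P(X_n'\in B_+)+\Delta.
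$$

For small $\alpha$, we have $B_+\subset K_1$ for every $B\subset K$. On $K_1$ we have $\beta\le\alpha^m\rho$ and $|\nabla\log\rho|\le C/\alpha$. The two dilations move points by $O(\alpha^{m+1})$, so a change of variables gives
$$
\int_{B_\pm}\rho=(1+O(\alpha^m))\int_B\rho=(1+O(\alpha^m))\,\nu_\alpha(B).
$$
Lemma 2.9 now yields
$$
e^{-2n\varepsilon}(1-C\alpha^m)\,\nu_\alpha(B)-\Delta\le\pi_\alpha(B)\le e^{n\varepsilon}(1+C\alpha^m)\,\nu_\alpha(B)+\Delta.
$$

We have $\nu_\alpha(B)\ge\ell^de^{-C/\alpha}$ and, for small $\alpha$, $2\varepsilon\le c_1\alpha/2$. Choose
$$
n=\big\lceil C_1\alpha^{-1}\big(\alpha^{-1}+\log(1/\ell)\big)\big\rceil,
$$
with $C_1$ large and independent of $\alpha$, $\ell$ and $B$. Then $\Delta\le\alpha^me^{-2n\varepsilon}\nu_\alpha(B)$, and $n\varepsilon\le C\alpha^m(1+\alpha\log(1/\ell))$. This proves (5). ∎

*Proof of (6).* Use the same coupling with $h=\alpha$ and $n=\lceil C_1\alpha^{-2}\rceil$. For large $C_1$ we have $\Delta\le e^{-t/\alpha}$, and $n\varepsilon$ stays bounded. Since $V_b$ is Lipschitz and $b>t$, Lemma 2.9 gives
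$$
\pi_\alpha(V\ge t)\le C\int_{\{V_b\ge t-C\alpha\}}(\rho+\beta)\,dx+e^{-t/\alpha}.
$$
By Lemma 2.8(c), $\min(U,W)\ge(1-\tau)(V_b-\tau)+\tau\theta J$. Also, $\int e^{-\tau\theta J/\alpha}dx=O(\alpha^{d/2})$. So the integral above is at most $Ce^{-(1-\tau)(t-\tau)/\alpha}$. Let $\alpha\to0$ and then $\tau\to0$. ∎

## 3. Identifying the Range of the Gaussian Approximation

In this section Assumptions 2.1–2.3 hold with $m=1$, and $x^*=0$. Let $Y^{(\alpha)}=X^{(\alpha)}/\sqrt\alpha$, where $X^{(\alpha)}\sim\pi_\alpha$.

### 3.1. A Local Limit Theorem

Write $\mu=\mathcal N(0,\Sigma_Y)$, and let $V_3$ be the cubic term in the Taylor expansion of $V$ at $0$.

**Corollary 3.1.** *There is $c>0$ such that the following holds uniformly for $1\le z\le c\alpha^{-1/2}$. If $B\subset\{|y|\le z\}$ is a convex Borel set containing a ball of radius $e^{-1/\alpha}$, then*
$$
\mathbb P(Y^{(\alpha)}\in B)=e^{O(\sqrt\alpha\,z+\alpha z^4)}\int_Be^{-\sqrt\alpha\,V_3(y)}\,\mu(dy).
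$$
*In particular, $\mathbb P(Y^{(\alpha)}\in B)/\mu(B)=1+O(\sqrt\alpha\,z^3)$ for $z\le\alpha^{-1/6}$. If $B$ is the unit ball centered at $\alpha^{-1/6}y_0$, this ratio tends to $e^{-V_3(y_0)}$.*

*Proof.* Apply (5) to $\sqrt\alpha B$, with $K$ a closed ball about $0$ and $\ell=\sqrt\alpha e^{-1/\alpha}$. The error is $O(\alpha)$. Then substitute
$$
V(\sqrt\alpha y)/\alpha=\tfrac12y^\top\Sigma_Y^{-1}y+\sqrt\alpha\,V_3(y)+O(\alpha|y|^4)
$$
and $a_0(\sqrt\alpha y)=(\det\Sigma_Y)^{-1/2}e^{O(\sqrt\alpha|y|)}$. ∎

So the range $o(\alpha^{-1/6})$ is sharp whenever $V_3\not\equiv0$. For example, if $G=-x+w$ with $\mathbb Ew^2=1$, expanding $H(x,V'(x))=0$ gives $V_3(x)=-\frac49\mathbb E[w^3]\,x^3$.

### 3.2. A Cramér–Petrov Formula for the Tails

Fix $u$ with $u^\top\Sigma_Yu=1$. Put $I(t)=\inf\{V(x):u\cdot x=t\}$, and let $\Phi$ be the standard normal distribution function.

**Corollary 3.2.** *We have $I(t)=t^2/2+O(|t|^3)$ as $t\to0$. There is $c>0$ such that, uniformly for $0\le z\le c\alpha^{-1/2}$,*
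$$
\frac{\mathbb P(u\cdot Y^{(\alpha)}>z)}{1-\Phi(z)}=\exp\Big(\frac{z^2}2-\frac{I(\sqrt\alpha z)}\alpha\Big)\Big(1+O\big(\sqrt\alpha(1+z)\big)\Big).
$$
*In particular, the ratio is $1+O(\sqrt\alpha(1+z^3))$ for $0\le z\le\alpha^{-1/6}$.*

*Proof.* Let $K\subset\Omega$ be a closed ball about $0$ on which $V$ is strongly convex. Since $V\ge J$, there is a small $t_0>0$ such that, for $|t|\le t_0$, the infimum $I(t)$ is attained at a single point, which lies in $\frac12K$. By the implicit function theorem, $I$ is $C^3$, with $I(t)=t^2/2+O(|t|^3)$ and $I'(t)=t+O(t^2)$.

Apply Laplace's method on the slices $K\cap\{u\cdot x=t\}$. Under the restriction of $\nu_\alpha$ to $K$, the variable $u\cdot x$ has density
$$
(2\pi\alpha)^{-1/2}e^{-I(t)/\alpha}\big(1+O(|t|+\sqrt\alpha)\big)\qquad(|t|\le t_0).
$$
Indeed, the Laplace prefactor is Lipschitz in $t$. At $t=0$ it depends only on $a_0(0)$ and $\nabla^2V(0)$, so it has its Gaussian value.

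Now let $t=\sqrt\alpha z\le c\le t_0/4$ and $B=K\cap\{t<u\cdot x\le t_0\}$. This convex set contains a ball of fixed radius, so $\pi_\alpha(B)=(1+O(\alpha))\nu_\alpha(B)$.

Integrate the density over $t'\in(t,t_0]$, and substitute $y^2/2=I(t')-I(t)+t^2/2$. Since $I(t')-I(t)=\frac12(t'^2-t^2)(1+O(t'))$, we have $y=t'(1+O(t'))$ and $dt'/dy=1+O(y)$. Hence, for some $y_1\ge t_0/2$,
$$
\nu_\alpha(B)=e^{z^2/2-I(t)/\alpha}\int_t^{y_1}\frac{e^{-y^2/(2\alpha)}}{\sqrt{2\pi\alpha}}\big(1+O(y+\sqrt\alpha)\big)\,dy.
$$
Because $\Phi'(z)\le C(1+z)(1-\Phi(z))$, the integral equals $(1-\Phi(z))\big(1+O(\sqrt\alpha(1+z))\big)$.

The rest of the half-space $\{u\cdot x>t\}$ lies in $\{V\ge c'\}$ for some $c'\in(0,b^*)$ that does not depend on $c$. By (6), its probability is at most $e^{-c'/(2\alpha)}$. For small $c$, this is exponentially smaller than $\nu_\alpha(B)$. ∎

## 4. Conclusion

For smooth, globally stable SA with light-tailed i.i.d. noise, the Gaussian limit (2) is the quadratic approximation to a formula that holds with relative error. That formula is valid on exponentially small sets and at fixed distances from the solution, and it shows where the Gaussian approximation stops being accurate. We have not treated Markovian noise, several stable equilibria, or sharp asymptotics at points outside $\Omega$.
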